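\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\title{Kuhn poker with one bettor: more players and more cards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Kuhn poker with a pot of $P$ units in which only the last player may bet. Billingham found the equilibrium solutions of this game for three players and four cards. We find all of them, in closed form, for $n\ge3$ players, $n+1$ cards and every $P>0$. The equilibrium expectations are unique except at $n-2$ isolated pot sizes and for $P\ge P_n^*$, where $P_n^*$ is given explicitly.

We also find all of the equilibrium solutions for three players and $N\ge5$ cards, provided that $P\ge(N-1)(N-2)^2$. For these pot sizes and $N\ge6$, the solutions fall into three separated families, distinguished by one overcalling frequency. Finally, we construct a continuum of equilibria with different expectations in the full street, three player, four card game for every $P\ge(5+\sqrt{73})/2$.
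\end{abstract}

\section{Introduction}
Computer programs now beat professionals at six player poker \cite{BS}, but few multiplayer poker games have been solved exactly. With two players, as in Kuhn's three card game \cite{Kuhn}, any one equilibrium determines the value of the game. With three, different equilibria can divide the money differently, as Nash and Shapley observed \cite{NS}, so we need to know all of them.

Three player Kuhn poker, played with four cards, was proposed in \cite{RS} as a test for algorithms. For pot size $P=3$, Szafron, Gibson and Sturtevant \cite{SGS} found a family of equilibria within which one player can move profit between her opponents. The closest work to ours is that of Billingham \cite{B1}, who solved the one-third street game, where only the last player may bet, for every $P$. He showed that profit can be moved when $P=5$ or $P\ge(5+\sqrt{73})/2$, and that forbidding certain actions produces three distinct equilibria. He later solved a restricted full street game \cite{B2}. These solutions come from an enumeration of cases that is specific to three players and four cards.

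Larger games have mainly been studied numerically. In \cite{B3}, one branch of equilibria of the three player, full street game is computed for up to 26 cards, and many coexisting solutions are found. In \cite{KTZ}, individual equilibria are computed for a three player game whose two callers act simultaneously and use the same strategy. A recent exact method finds an equilibrium of the four card, full street game in seconds \cite{G1}, but is reported not to finish with five cards \cite{G2}.

In this paper we extend the classification of \cite{B1} in two directions. In Section~\ref{sec_n} (proof in Appendix~\ref{ap_n}) we solve the one bettor game with $n$ players and $n+1$ cards, for all $n\ge3$ and $P>0$. This game has $(n+1)2^{n-1}$ betting and calling frequencies. In place of enumeration we use an exchange of cards, which develops the comparison of the two bluffing cards in Appendix~A of \cite{B1} and is a form of what poker players call the blocker effect. In Section~\ref{sec_N} (proof in Appendix~\ref{ap_N}) we solve the three player, one bettor game with $N\ge5$ cards when $P\ge(N-1)(N-2)^2$. For $N\ge6$ it has three distinct families of equilibria, without any action being forbidden. In Section~\ref{sec_full} (proof in Appendix~\ref{ap_full}) we answer a question from \cite{B1} by showing that the transfer of profit at large pot sizes also occurs in the full street, four card game.

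\section{One bettor, $n$ player, Kuhn poker}\label{sec_n}
There are $n\ge3$ players and a pot of $P>0$ units. We write
\[
m=n-1,\qquad p=P+1.
\]
The $n+1$ cards are A $>$ K $>m>\dots>1$. We call $1,\dots,m$ the \emph{low} cards and write Q for the card $m$. Each player receives one card at random, and one card is undealt. Player $n$, the \emph{bettor}, either checks, which leads to a showdown, or bets one unit. After a bet, Players $1,\dots,m$, the \emph{callers}, call or fold in turn, each seeing the earlier actions. The best card that has not been folded takes the pot and the bets. A call is a \emph{first call} if all earlier callers have folded, and an \emph{overcall} otherwise.

An equilibrium solution is a Nash equilibrium in behaviour strategies. No action is excluded in advance. We say that a decision (information set) is \emph{reached} if it occurs with positive probability, and we identify equilibria that agree at all reached decisions. Since nobody acts twice, a profile is an equilibrium exactly when the play at every reached decision is optimal.

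The frequencies that appear in the solution are:
\begin{itemize}
\item \emph{Bettor}: betting frequency $a$ with A and bluffing frequency $b_x$ with the low card $x$, with total $b=\sum_xb_x$.
\item \emph{Player $i\le m$}: frequency $c_i$ of making a first call with K.
\item \emph{Player 1}: calling frequency $\gamma$ with Q.
\end{itemize}
We also define
\[
\theta=\frac{mn}{p},\qquad \lambda_i=\frac{p-m+i}{m},\qquad C_i=\sum_{j<i}c_j,\qquad
P_n^*=\frac{2m^2-3+\sqrt{4m^4+4m+1}}{2}.
\]

\begin{theorem}\label{thm_n}
Let $n\ge3$ and $P>0$. The equilibrium solutions of the one bettor game with $n+1$ cards are exactly the following. The bettor checks K, and a caller with A always calls. The only other calls are those described by $c_i$ and $\gamma$. For $P\le m$, $a\in[0,1]$ is arbitrary, $c_i=\gamma=0$, and
\begin{equation}
b=0\quad\mbox{for $P<m$},\qquad 0\le b\le \frac{am}{n}\quad\mbox{for $P=m$}.\label{triv}
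\end{equation}
For $P>m$,
\begin{equation}
a=1,\qquad c_i=\min\{1,\max\{0,i-\theta\}\},\label{ci}
\end{equation}
and either (Solution A, for every $P>m$)
\begin{equation}
\gamma=0,\qquad \frac1{\lambda_{\lfloor\theta\rfloor+1}}\le b\le\frac1{\lambda_{\lceil\theta\rceil}},\qquad
b-b_Q\le\min_{1\le i\le m}\frac{(m-1)(m-C_i)}{m\lambda_i(m-1-C_i)},\label{solA}
\end{equation}
or (Solution B, only for $P\ge P_n^*$)
\begin{equation}
0<\gamma\le\frac{m(m-1)}{P+m^2-m+2},\qquad b=\frac1{\lambda_1},\qquad b_Q=0.\label{solB}
\end{equation}
\end{theorem}

The two bounds on $b$ in (\ref{solA}) coincide unless $\theta$ is an integer. As the pot grows, the callers start to catch bluffs with K one at a time, beginning with the last. This is the familiar advantage of having fewer opponents left to act. The task of mixing passes from one caller to the next at the $n-2$ bifurcation points
\begin{equation}
P=\frac{n(n-1)}{j}-1,\qquad j=1,\dots,n-2.\label{bif}
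\end{equation}
With six players, for example, bluffing begins at $P=5$, the bifurcation points are $6.5$, $9$, $14$ and $29$, and $P_6^*\approx48.6$.

For $n=3$ we recover the solutions of \cite{B1}, including $P_3^*=(5+\sqrt{73})/2$ and $\gamma\le2/(P+4)$, with two small amendments. The lower bound on $b_Q$ may be attained, and at $P=5$ the lowest card can be bluffed with frequency at most $1/3$.

Let $E_i$ be Player $i$'s ex-showdown expectation, which is her expected profit relative to an immediate showdown. All of these vanish for $P\le m$. For $P>m$ the bettor's bluffs break even, so she profits only from calls against A, and
\begin{equation}
n(n+1)E_n=m-\theta+\frac{\gamma}{m}.\label{En}
\end{equation}
A caller's ex-showdown profit in Solution A comes only from holding A or K, which contribute $b(1+C_i/m)$ and $-bP/m+\max\{0,b\lambda_i-1\}$ to $n(n+1)E_i$. Hence
\begin{equation}
n(n+1)E_i=\frac{b(m+C_i-P)}{m}+\max\{0,b\lambda_i-1\},\qquad i\le m.
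\end{equation}
It follows that the expectations are unique if and only if $P<P_n^*$ and $P$ is not one of the points (\ref{bif}). At those points the bettor can move profit among the callers by varying $b$. For $P\ge P_n^*$, Player 1 can move profit from the other callers to the bettor, at no cost, by increasing $\gamma$.

\section{One-third street, three player, Kuhn poker with $N$ cards}\label{sec_N}
We now keep the same rules, take three players, and use the deck $1<2<\dots<N$. In this section subscripts denote cards, and the strategy parameters are:
\begin{itemize}
\item \emph{Player 3}: betting frequency $b_x$.
\item \emph{Player 1}: calling frequency $c_y$.
\item \emph{Player 2}: calling frequency $d_z$ after a fold, and overcalling frequency $o_z$.
\end{itemize}
Let $p=P+1$, $r=P+2$, $T=(N-1)(N-2)$ and $\eta=T/p$. For parameters $\gamma,\omega\in[0,1]$ and $f\in[0,\eta]$, define
\[
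\xi=\gamma+f-\eta,\qquad \beta=\frac{N-2}{r(2-\omega)-N+2},\qquad
\omega_0=\frac{N-6-\xi\left(N-4+\frac{N-2}{r}\right)}{N-4+\xi},
\]
\[
S(x)=3(x-2)(x-3)+4+(x-4)\gamma-(x-3)\eta+\omega(x-4+\xi).
\]

\begin{theorem}\label{thm_N}
Let $N\ge5$ and $P\ge(N-1)(N-2)^2$. A profile of the three player, one bettor game is an equilibrium if and only if, for some $\gamma,\omega\in[0,1]$ and $f\in[0,\eta]$,
\begin{equation}
\begin{gathered}
c=(0,\gamma,1-\eta+f,1-f,1,\dots,1),\\
d=(0,0,1,\dots,1),\qquad o=(0,0,0,\omega,1,\dots,1),\\
b_1+b_2=\beta\sum_{x\ge5}b_x,\qquad b_3=b_4=0,
\end{gathered}\label{form}
\end{equation}
and the following constraints hold:
\begin{enumerate}
\item for $x\ge5$, $b_x=1$ if $S(x)>T$ and $b_x=0$ if $S(x)<T$;
\item $\omega=1$ if $N=5$, and $\omega\in\{0,\omega_0,1\}$ if $N\ge6$;
\item $\gamma b_2=0$ and $\omega f=0$;
\item $2pf+\gamma\{1+r(1-\omega)\}\le T-2$;
\item $\gamma(r\beta-1)\le N-4-f+(N-3-f)\beta$;
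\item $(p\beta-1)(1-\gamma+f)\ge1$.
\end{enumerate}
For $N\ge6$, the equilibria with $\omega=0$, $\omega=\omega_0$ and $\omega=1$ form three disjoint compact sets. Each contains solutions with $\gamma=f=0$, and these give Player 3 three different expectations.
\end{theorem}

Since $S$ is increasing for $x\ge5$, Player 3 value bets above a threshold, which is close to $N/\sqrt3$ for large $N$. The family $\omega=1$ is the analogue of Solutions A and B.

The multiplicity has a simple explanation. If Player 2 overcalls more with 4, Player 1's calls with 3 win less often. Player 3 must then bluff more to keep Player 1 indifferent, and this makes the overcall more profitable. Always overcalling and never overcalling can therefore both be sustained, with a mixed solution between them. When $\gamma=f=0$ and $P\to\infty$, the three values of $\omega$ tend to $0$, $(N-6)/(N-4)$ and $1$, and the corresponding values of $P\beta$ tend to $(N-2)/2$, $N-4$ and $N-2$.

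\section{Full street, three player, Kuhn poker}\label{sec_full}
In the full street game, with cards A $>$ K $>$ Q $>$ J, Players 1, 2 and 3 may in turn check or bet one unit. After a bet the other two call or fold in cyclic order. It was left open in \cite{B1} whether Solution B has an analogue in this game. The branch computed in \cite{B3} shows a continuous range of expectations at four isolated pot sizes.

\begin{proposition}\label{prop_full}
Let $P\ge(5+\sqrt{73})/2$ and $0\le\gamma\le2/(P+4)$. The following profile is an equilibrium of the full street, four card game.
\begin{itemize}
\item Every player bets and calls with A, and checks K.
\item Player 1 bluffs J with frequency $2/P$ and checks Q. Players 2 and 3 bluff each of J and Q with frequency $1/p$.
\item If Player 1 bets, Player 2 calls with K with frequency $1-6/p$ and with Q with frequency $\gamma$. If Player 2 folds, Player 3 calls with K.
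\item If Player 2 bets, each opponent makes a first call with K with frequency $1-2/p$. If Player 3 bets, this frequency is $1-1/p$.
\item Every other response to a bet is a fold.
\end{itemize}
Relative to $\gamma=0$, Player 1 gains $\gamma/24$, Player 3 loses $\gamma/24$, and Player 2's expectation is unchanged.
\end{proposition}

\section{Conclusions}
We have solved one bettor Kuhn poker with $n+1$ cards for every number of players $n\ge3$ and every pot size. With three players and $N\ge5$ cards, we have solved it for $P\ge(N-1)(N-2)^2$, and found that six cards are enough for overcalling to produce three separated families of equilibria. Our results do not cover smaller pots with these larger decks, or four or more players with several undealt cards. For the full street game we have constructed one family of equilibria, and have not classified the others.

\appendix
\section{Kuhn poker with $n$ players: all equilibrium solutions}\label{ap_n}
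Fix an equilibrium. In this appendix, `never' means `at no reached decision'. A caller with A calls at every reached decision. We may assume that he also calls at the others, since this gives any opponent who has bet or called the lowest possible payoff, and so creates no profitable deviation.

The bettor checks K. If she bet it, she would lose one unit with probability $m/n$. With probability $1/n$ she would gain at most $m-1$ calls, since card 1 never calls. This is worse than checking.

Checking a low card $x$ earns nothing. Let $U(x)$ be the expected payoff from betting it. Let $\Omega(x)$ be the probability that all callers fold, given that $x$ is bet and A is undealt. Then
\begin{equation}
U(x)\ge p\,\Omega(x)/n-1,\label{U}
\end{equation}
with equality if and only if the bet has zero probability of winning at a showdown. Let $\phi_i(y)$ be the probability that Player $i$ folds $y$ when all earlier callers have folded, so that $c_i=1-\phi_i(K)$.

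\subsection{$b=0$}
If $a>0$, every call loses. If $a=0$, the gain from betting A, which is the expected number of calls, must vanish. In both cases nobody calls a bet made with A. By induction on $i$, $\phi_i(y)=1$ for all $y\ne A$. Then $\Omega=1$, and (\ref{U}) gives $P\le m$. Conversely, if $P\le m$, $b=0$ and only A calls, nobody can gain by deviating.

\subsection{$b>0$: reached decisions}
From now on $b>0$. Let $x_0$ be the lowest card that is bluffed. Cards $y\le x_0$ cannot win, so they never call. Hence
\begin{equation}
0\le U(x_0)=p\,\Omega(x_0)/n-1.\label{U0}
\end{equation}
In particular $P\ge m$, and there is a deal $\mathcal D$ in which the bettor holds $x_0$, A is undealt, and all callers fold with positive probability.

Let $w_i(x)$ be the probability that Players $1,\dots,i-1$ all fold when their cards are drawn at random from the low cards other than $x$. We measure the gain from a call by summing over the bettor's cards, each weighted by its betting frequency and by the probability of the callers' history. Suppose that Player $i$ holds K and the bettor holds $x$. Then A is undealt with probability $1/m$, in which case a call wins at least $p$, and is held by a later caller with probability $(m-i)/m$. The gain $G_i$ from a first call with K therefore satisfies
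\begin{equation}
G_i\ge\lambda_i\sum_xb_xw_i(x)-a.\label{Gi}
\end{equation}
If $a=0$, the holder of K in $\mathcal D$ has $G_i>0$ and cannot fold. So $a>0$, which gives the first two of the following facts.
\begin{enumerate}
\item[(R1)] If A is undealt, every decision that arises after a bet with any card is reached. To see this, exchange the bettor's card with A.
\item[(R2)] Every decision on a first call with a card $y\ne A$ is reached, and $\phi_i(x_0)=1$ for all $i$. For $y=x_0$, modify $\mathcal D$ by giving A to the bettor and $x_0$ to Player $i$. For any other $y$, give A to the bettor and $y$ to Player $i$, and if an earlier caller held $y$, give that caller $x_0$.
\item[(R3)] Suppose that the bettor bluffs a card with $b_x>0$, A is undealt, and Player $i$ makes a first call, possibly as a deviation. Then the later decisions are reached, since they also arise when Player $i$ holds A instead.
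\end{enumerate}

\subsection{$b\ge1$ is impossible}
Let each caller decide in advance, independently given the cards, whether he would make a first call, and call him \emph{willing} if so. Everyone folds exactly when nobody is willing. Consider deals in which the bettor holds $x_0$ and A is undealt, and let $y\ne x_0$ be a low card. Exchanging $x_0$ and $y$, and using (R2), we find
\begin{equation}
\Omega(y)-\Omega(x_0)=\Pr(\mbox{the holder of $y$ is the only willing caller}).\label{swap}
\end{equation}
Let $Y$ be the set of $y$ for which this is positive. By (\ref{U}) and (\ref{U0}), $U(y)>0$ for $y\in Y$, and so $b_y=1$.

Let $\ell$ be the last caller with $\phi_\ell(K)>0$. Condition further on Player $\ell$ holding K. Let $w=w_\ell(x_0)$ be the probability that none of Players $1,\dots,\ell-1$ is willing. Let $e_y$ be the probability that exactly one of them is willing and that he holds $y$. The same exchange gives $w_\ell(y)=w+e_y$. Put
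\[
\sigma=w+\sum_{y\in Y}e_y,
\]
and note that $\sigma\le1$ because the events are disjoint.

Suppose that $b\ge1$. Then $\sum_xb_xw_\ell(x)=bw+\sum_{y\ne x_0}b_ye_y\ge\sigma$. Since $G_\ell\le0$, (\ref{Gi}) gives
\begin{equation}
(p-m+\ell)\sigma\le m.\label{sigma}
\end{equation}

For $i\le\ell$, let $W_i$ be the probability that no caller other than $i$ is willing, given that the bettor holds $x_0$, Player $i$ holds K and A is undealt. We claim that $W_i\le\sigma$. Clearly $W_\ell\le w$. For $i<\ell$, exchange the cards of Players $i$ and $\ell$. This shows that $W_i$ is at most the probability, with K held by Player $\ell$, that no caller other than $i$ and $\ell$ is willing. The part of this event in which Player $i$ is unwilling is counted in $w$. The part in which he is willing and holds $y$ is counted in $e_y$. If that part has positive probability then $y\in Y$, because $\phi_\ell(K)>0$. This proves the claim.

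Now $m\,\Omega(x_0)=\sum_{i\le\ell}\phi_i(K)W_i\le\ell\sigma$. By (\ref{U0}) and (\ref{sigma}),
\[
m(m+1)\le p\ell\sigma=\ell\{(p-m+\ell)\sigma+(m-\ell)\sigma\}\le\ell(2m-\ell)\le m^2,
\]
a contradiction. So $b<1$, and no low card is always bet. Together with (\ref{U}), (\ref{U0}) and (\ref{swap}), this gives
\begin{equation}
Y=\emptyset,\qquad U(x)=0,\qquad \Omega(x)=n/p\quad\mbox{for every low card $x$.}\label{flat}
\end{equation}

\subsection{Calls with low cards}
Let $y$ be the lowest card that ever calls, and suppose that $y<Q$. This call must sometimes win. So there is a play of positive probability in which the bettor bluffs some $x<y$, A is undealt, $y$ calls, and all higher cards, including Q, fold. Exchange $x$ and Q. By (R1) and the choice of $y$, the card $x$ folds where Q did. The same responses to a bet therefore have positive probability, and now the bettor wins a showdown with Q. This makes (\ref{U}) strict for Q, contrary to (\ref{flat}). Hence no card below Q ever calls. It follows that Q never overcalls, since an earlier caller must hold K or A.

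Suppose that $\phi_j(Q)<1$, so that $Q\ne x_0$. If $\phi_i(K)>0$ for some $i\ne j$, the deals with Q at $j$ and K at $i$ show that $Q\in Y$, which is impossible. So Player $j$ is the only caller with $\phi_j(K)>0$, and there is at most one such $j$. By (R3), a winning first call with K earns exactly $p$. Therefore
\begin{equation}
G_i=b\lambda_i-a\quad\mbox{if no player before $i$ calls with Q.}\label{Gexact}
\end{equation}
If $j>1$, then $G_1<G_j\le0$, so $\phi_1(K)=1$, a contradiction. Only Player 1 can call with Q, and $\gamma>0$ implies that $c_1<1$ and $c_2=\dots=c_m=1$.

An overcall with K can win only if $\gamma>0$ and Player 1 is the sole earlier caller, so K never overcalls in any other case. Whether or not $\gamma=0$, we have $m\,\Omega(x_0)=\sum_i(1-c_i)$, and (\ref{flat}) becomes
\begin{equation}
\sum_{i=1}^m(1-c_i)=\theta.\label{sumc}
\end{equation}
If $P>m$ then $\theta<m$, so a bet with A is sometimes called, and $a=1$.

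Finally, let Player $i$ hold Q. The earlier callers all fold with probability $1-C_i/m$ if the bettor holds A. They do so with probability $1-C_i/(m-1)$ if she is bluffing and A is undealt or held by a later caller. Provided that K does not overcall him, his gain from a first call is
\begin{equation}
L_i=\left(1-\frac{C_i}{m-1}\right)\lambda_i(b-b_Q)-a\left(1-\frac{C_i}{m}\right).\label{Li}
\end{equation}
By (R3), this proviso holds whenever $i\ge2$ or $\gamma=0$.

\subsection{$\gamma=0$}
If $P=m$, (\ref{sumc}) gives $c_i=0$ for all $i$, and $G_m\le0$ is the bound in (\ref{triv}). In this case $L_i\le G_i\le0$.

If $P>m$, the gains (\ref{Gexact}) increase strictly with $i$. So $c_i>0$ implies $c_{i+1}=1$, and (\ref{sumc}) forces (\ref{ci}). The decisions with K are then optimal exactly when $G_{\lceil\theta\rceil}\le0\le G_{\lfloor\theta\rfloor+1}$, which gives the bounds on $b$ in (\ref{solA}). Since $C_i=\max\{0,i-1-\theta\}<m-1$, the conditions $L_i\le0$ give the bound on $b-b_Q$.

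These conditions are also sufficient when all unspecified responses are folds. A first call with a card below Q gains at most $L_i$. Any overcall without A at a reached decision loses. Every bluff breaks even by (\ref{sumc}), betting K is worse than checking it, and the gain from betting A is $(m-\theta)/n$.

\subsection{$\gamma>0$}
Here $c_1=1-\theta$, so $\theta\le1$, $a=1$, (\ref{ci}) holds, and $C_i=i-1-\theta$ for $i\ge2$. Put $q=p-m+1$.

Player 1's gain from calling with Q is nonnegative. It is also at most $L_1=G_1-\lambda_1b_Q$, and $G_1\le0$. Hence $b_Q=0$ and $b=1/\lambda_1=m/q$. Any overcall with K would make the gain negative, so K never overcalls.

For $i\ge2$ we have $b\lambda_i=1+(i-1)/q$, and $L_i\le0$ rearranges to
\[
m(m-i+\theta)\le q\left(1-\frac{\theta}{i-1}\right).
\]
The strongest of these inequalities is the one with $i=2$,
\begin{equation}
m(m-2+\theta)\le q(1-\theta).\label{Pstar}
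\end{equation}
It is equivalent to $p^2-(2m^2-1)p-m(m+1)\ge0$, and so to $P\ge P_n^*$. Conversely, $P\ge P_n^*$ implies that $p>2m^2-1>mn$, so $\theta<1$.

Suppose that Player $i\ge2$ holds K and that only Player 1 has called. An overcall loses if the bettor holds A (weight $\gamma/m$) or if Player 1 holds A (weight $b/m$). Otherwise Player 1 holds Q against a bluff, and each remaining position of A has weight $\gamma b/\{m(m-1)\}$. The gain is
\[
\frac1m\left\{\frac{\gamma b(p+1-m+i)}{m-1}-\gamma-b\right\}.
\]
This is largest at $i=m$, where it is nonpositive exactly when $\gamma$ satisfies the bound in (\ref{solB}). Thus (\ref{solB}) is necessary.

For sufficiency, the bettor's decisions and the other overcalls are optimal as before. Player 1 is indifferent with K and Q, and gains no more with a lower card. For $i\ge2$, a first call with K gains
\[
\left(1+\frac{i-1}{q}\right)\left(1-\frac{\gamma}{m-1}\right)-\left(1-\frac\gamma m\right)\ge\frac{m(m-1)-\gamma(p+1)}{qm(m-1)}>0.
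\]

It remains to consider a first call by Player $i\ge2$ with a card below Q, which can win only if $m\ge3$. Place K, Q and $M-2$ lower cards at random in $M$ positions that include Players $1,\dots,i-1$. These players all fold with probability
\[
R(M)=1-\frac{C_i+\gamma}{M}+\frac{\gamma(i-2)}{M(M-1)}.
\]
The call gains at most
\[
b\lambda_iR(m-1)-R(m)=\frac{i-1}{q}R(m-1)-\{R(m)-R(m-1)\}.
\]
Since $(m-1)R(m-1)\le m-i+\theta$, (\ref{Pstar}) shows that the first term on the right is at most $(i-1)(1-\theta)/\{m(m-1)\}$. For the second,
\[
m(m-1)\{R(m)-R(m-1)\}=(i-1)(1-\theta)+(i-2)\theta+\gamma\left(1-\frac{2(i-2)}{m-2}\right).
\]
The last two terms sum to $\gamma$ if $i=2$, and to at least $\theta-\gamma$ if $i\ge3$. As (\ref{solB}) implies $\gamma<\theta$, the call is unprofitable. This proves Theorem~\ref{thm_n}. \qed

\section{Kuhn poker with $N$ cards: one or three families of solutions}\label{ap_N}
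Write $f_y=1-c_y$, $g_z=1-d_z$, $h_z=1-o_z$, $B=\sum_xb_x$ and $b=b_1+b_2$. In all sums, the cards $x$, $y$ and $z$ of Players 3, 1 and 2 are distinct. Summed over deals, the gains associated with $b_x$, $c_y$, $d_z$ and $o_z$ are
\begin{align*}
H(x)={}&-T+\sum_{y,z<x}(1+c_y+f_yd_z+c_yo_z)+\sum_{z<x<y}f_y(p+d_z)\\
&+\sum_{y<x<z}(pf_yg_z+rc_yh_z)+\sum_{y,z>x}pf_yg_z,\\
G(y)={}&\sum_{x<y}b_x\Big\{\sum_{z<y}(r+o_z)+r\sum_{z>y}h_z\Big\}-(N-2)(B-b_y),\\
D(z)={}&\sum_{x,y}b_xf_y\left(r\,\mathbf 1_{x<z}-1\right),\\
O(z)={}&\sum_{x,y}b_xc_y\left((r+1)\mathbf 1_{x,y<z}-1\right).
\end{align*}
A profile is an equilibrium exactly when each frequency is one if its gain is positive, and zero if its gain is negative. Our assumption on $P$ gives
\[
\eta<\frac1{N-2}\le\frac13,\qquad p>(N-2)T\ge3T.
\]

\subsection{Bluffs with 1 and 2}
Fix an equilibrium. We have $H(N)\ge0$. Equality would give $c_y=d_z=0$ for all $y,z<N$. Then $H(1)>0$, so $b_1=1$ and $G(3)\ge r-T>0$, contrary to $c_3=0$. Hence $b_N=1$, and so $G(1)<0$ and $c_1=0$.

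Player 2 always loses by calling with 1 or overcalling with 2. So $d_1$, $o_1$ and $o_2$ vanish if the corresponding decisions are reached. Setting them to zero at unreached decisions can only reduce the gains from deviations, so we take $d_1=o_1=o_2=0$. These three decisions are reached in every profile of the form (\ref{form}), so no equilibria are lost in this way.

Put $\gamma=c_2$, $\omega=o_4$, $F=\sum_{y\ge3}f_y$, $\Gamma=\sum_{z\ge3}g_z$ and $\Lambda=\sum_{z\ge5}h_z$. Then
\[
H(2)=-T+p\Big(F+\Gamma+\sum_{y,z\ge3}f_yg_z\Big),\qquad H(1)=H(2)-p(d_2F+\gamma\Gamma).
\]
If $b_2=1$, then $G(y)$ and $D(z)$ are at least $r-T>0$ for $y,z\ge3$. This gives $F=\Gamma=0$ and $H(2)<0$, a contradiction. So $H(2)\le0$, and $F\le\eta$. In particular $c_3,c_4\ge1-\eta$, and
\begin{equation}
0\le G(3)=rb(2-\omega+\Lambda)-(N-2)(B-b_3).\label{G3}
\end{equation}
It follows that $b>0$, and hence that $H(2)=0$. If $b_1>0$, then $H(1)=0$ too. If $b_1=0$, then $G(2)<0$ and $D(2)<0$. In both cases
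\begin{equation}
d_2F=\gamma\Gamma=0.\label{comp}
\end{equation}

\subsection{Calls and overcalls with cards above 4}
We have $H(4)\ge-T+rc_3\Lambda$. If $H(4)>0$, then $b_4=1$ and $O(z)\ge(r+1)c_3-T>0$ for $z\ge5$, so $\Lambda=0$. Otherwise $\Lambda\le\eta/(1-\eta)$. In both cases $\Lambda<1/(N-3)$.

Let $z\ge5$. Since $c_1=0$, the total weight $\sum_{x,y}b_xc_y$ in $O(z)$ is at most $(N-3)B+b$. Using $c_3+c_4\ge2-\eta$ and then (\ref{G3}),
\begin{align*}
O(z)&\ge(r+1)\{b(c_3+c_4)+b_3c_4\}-(N-3)B-b\\
&\ge rb(2-\eta)-(N-3)(B-b_3)\\
&\ge\frac{rb}{N-2}\{2-(N-2)\eta-(N-3)\Lambda\}>0.
\end{align*}
So $\Lambda=0$, and (\ref{G3}) gives $2rb\ge(N-2)(B-b_3)$. For $y\ge5$ it follows that
\[
G(y)\ge3r(b+b_3)-(N-2)B>0,
\]
so $c_y=1$. Direct subtraction now gives
\begin{align}
G(3)-G(2)&=rb_1o_3+\{r(2-\omega)-N+2\}b_2+(N-2)b_3,\label{d32}\\
G(4)-G(3)&=b(r\omega+o_3)+(2r-N+2)b_3+(N-2)b_4.\label{d43}
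\end{align}
Every term on the right is nonnegative.

\subsection{Calls after a fold}
We show that $\Gamma=0$. By (\ref{comp}) we may assume that $\gamma=0$. Let $z\ge3$, $B'=\sum_{x\ge4}b_x$ and $\Phi=1+F-f_z\ge1$. In $D(z)$, the weight $\sum_yf_y$ equals $\Phi$ for $x=1,2$, and is at most $\Phi+1\le2\Phi$ for $x>z$. Hence
\[
D(z)\ge\Phi(pb-2B').
\]
By (\ref{G3}), $rb(2-\omega)\ge(N-2)(b+B')$. If $N\ge6$ or $\omega=1$, this gives $rb\ge2(b+B')$. Then $pb>2B'$ and $D(z)>0$, as required.

The remaining case, $N=5$ and $\omega<1$, cannot occur. It would give $2rb\ge3(b+1)$ and, since $c_3>2/3$,
\[
0\ge O(4)=c_3(rb-1)-b-b_3>\tfrac13-b_3.
\]
Then $f_4=0$ by (\ref{d43}), and $D(z)\ge2rb_3-T>0$ for $z=4,5$. This makes $H(3)=2+d_2-T<0$, contrary to $b_3>0$.

\subsection{The form of the solution}
Since $\Gamma=0$ and $H(2)=0$, we have $f_3+f_4=\eta$, and (\ref{comp}) gives $d_2=0$. At least one of $f_3$ and $f_4$ is positive, and $G(4)\ge G(3)\ge0$, so $G(3)=0$. Put $f=f_4$.

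If $\gamma>0$, then $G(2)\ge0$, and (\ref{d32}) gives $b_2=b_3=o_3=0$. If $\gamma=0$, then $O(3)<0$, and again $o_3=0$. If $f>0$, (\ref{d43}) gives $\omega=b_3=0$. In particular, constraint 3 holds. Next,
\begin{equation}
H(3)=-T+2+2pf+\gamma\{1+r(1-\omega)\},\qquad H(4)=-T+8+\gamma+2c_3<0,\label{H34}
\end{equation}
because $T\ge12$. So $b_4=0$. If $b_3>0$, then $\gamma=f=0$ and $H(3)<0$, so $b_3=0$ as well. With $V=\sum_{x\ge5}b_x$, the equation $G(3)=0$ now reads $b=\beta V$. This proves (\ref{form}).

\subsection{The remaining constraints}
Consider any profile that satisfies (\ref{form}) and constraint 3. We evaluate all of the gains.

For $x\ge5$, only the first sum in $H(x)$ is nonzero. It covers $(x-1)(x-2)$ deals. Player 1's calls contribute $(x-2)(x-3+\gamma-\eta)$, and Player 2's contribute
\[
(x-2)(x-5)+4-2\gamma+\eta+\omega(x-4+\xi).
\]
Adding these gives $H(x)=S(x)-T$, and so constraint 1. Since $H(N)>0$, this constraint implies that $V\ge1$, which we now assume. We also have $H(1)=H(2)=0$ and $H(4)<0$, and by (\ref{H34}) the condition $H(3)\le0$ is constraint 4.

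For Player 1, $G(1)<0$ and $G(3)=0$. Constraint 3, with (\ref{d32}) and (\ref{d43}), makes the play with 2 and 4 optimal. The earlier estimates apply with $\Lambda=0$, and give $G(y)>0$ and $O(z)>0$ for $y,z\ge5$.

For Player 2, the gains $D(1)$, $O(1)$ and $O(2)$ are negative. So is $D(2)=Tb_1-(1+\eta)V$, because $\beta\le(N-2)/(p-N+3)$ and $(1+\eta)(p-N+3)>p>(N-2)T$. Further,
\begin{align*}
D(3)/V&=(p\beta-1)(1-\gamma+f)-1,\\
O(3)/V&=\gamma(r\beta-1)-(N-4-f)-(N-3-f)\beta,
\end{align*}
which give constraints 6 and 5. The value of $D(4)/V$ is that of $D(3)/V$ with $f$ replaced by $\eta-f$. For $z\ge5$, $D(z)/V$ is at least the same expression with $f$ replaced by $\eta$. Since $p\beta>1$, and constraint 4 implies that $f<\eta/2$, these gains are at least $D(3)$.

The last gain is
\[
\frac{O(4)}{V}=(r\beta-1)(1+\xi)-(N-5)-(N-4)\beta=\frac{r\beta(N-4+\xi)}{N-2}\,(\omega-\omega_0).
\]
Because $\xi>-1/(N-2)$, it has the sign of $\omega-\omega_0$, and
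\[
1-\omega_0=\frac{2+\xi\left(N-3+\frac{N-2}{r}\right)}{N-4+\xi}>0.
\]
So $\omega=1$ always satisfies the equilibrium condition. If $N=5$, then $\omega_0<0$ and no other value does. If $N\ge6$, an interior value must equal $\omega_0$. If $N\ge6$ and $\omega=0$, constraint 4 gives $\gamma+f<\eta$, so $\xi<0$ and $\omega_0>0$, and folding is optimal. This is constraint 2, and completes the classification.

Let $N\ge6$. We have just seen that $\omega_0<1$ always, and that $\omega_0>0$ when $\omega=0$. The three conditions on $\omega$ therefore define disjoint closed subsets of the compact set of equilibria. When $\gamma=f=0$ we have $0<\omega_0<1$, and constraints 3 to 6 hold for every $\omega$, since $p\beta\ge(N-2)/2\ge2$. Also $\beta V\le(N-2)(N-4)/(p-N+3)<1$, so all three solutions exist. Their ex-showdown expectations for Player 3 are given by
\[
NTE_3=\sum_{x\ge5}\max\{0,S(x)-T\}.
\]
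This increases strictly with $\omega$, because $x-4-\eta>0$ and $S(N)>T$. This proves Theorem~\ref{thm_N}. \qed

\section{Full street Kuhn poker: a range of equilibrium solutions}\label{ap_full}
After a bet by Player 1, the play is that of Theorem~\ref{thm_n} with $n=3$. So the responses are optimal, her bluffs break even, and (\ref{En}) gives the transfer of $\gamma/24$. We check the other decisions, using $p>7$.

\emph{Responses to Players 2 and 3.} When a player considers a first call, the other responder has already checked or folded, and so does not hold A. Suppose that our player holds K. Given the other responder's card, the bettor holds A or a bluff in the ratio $1:1/p$, so the call breaks even. If he holds Q, the call breaks even when the other responder holds K, and loses otherwise. A call with J loses, as does any overcall without A that can arise against the opponents' strategies. All of the prescribed responses are therefore optimal, and checking J or Q is worth zero.

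\emph{Bluffs.} A bluff by Player 3 always meets K and never meets A, so it succeeds with probability $1/p$. A bluff by Player 2 meets A with probability $1/2$, and otherwise succeeds with probability $2/p$. Both break even.

\emph{Holding A.} Betting is clearly optimal for Player 3. By betting, Player 2 gains at least $\frac23(1-2/p)$ in calls. By checking she gains at most $2/p$, which is smaller. Player 1 gains at least $\frac23-2/p$ by betting. If she checks, each opponent bluffs with probability at most $2/(3p)$. These bluffs earn her at most two units if Player 2 bets, and one unit if Player 3 bets. The total is at most $2/p$, which is again smaller.

\emph{Holding K.} Compare betting with checking and then calling any bet. If an opponent holds A, betting loses one unit and the alternative loses no more. Otherwise both win the pot. In that case a bet by Player 2 or 3 is never called. A bet by Player 1 earns $\gamma/2<1/p$, while checking earns her at least $1/p$ from Player 2's bluffs. The prescribed play after checking is optimal, and so is at least as good as always calling. Hence checking K is optimal for every player. This proves Proposition~\ref{prop_full}. \qed

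\end{document}
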